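\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ru}[2]{\dfrac{#1}{#2}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\nil}{\sy{nil}}
\newcommand{\cons}{\mathbin{::}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\Val}{\sy{Val}}
\newcommand{\All}{\sy{All}}
\newcommand{\Eq}{\sy{Eq}}
\newcommand{\Nat}{\sy{Nat}}

\begin{document}
\title{From Decidability to Cut-Elimination\\ in Finite Inference Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We prove that, when auxiliary symbols are allowed, cut-elimination is a
complete method for establishing the decidability of systems given by
finitely many first-order rule schemata. Provability of propositions,
possibly with variables, is decidable in such a system if and only if it
has a finite conservative extension whose introduction rules form an
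automaton and whose cuts reduce, by finitely many local rules, to cuts on
smaller propositions, for some well-founded order. For systems that prove
only closed propositions, the introduction rules can be taken
size-decreasing exactly when provability is in alternating linear time.
\end{abstract}

\section{Introduction}

This paper addresses the following question: when provability in an
inference system is decidable, can this always be shown by eliminating
cuts?

The question has a meaning for arbitrary inference systems thanks to Dowek
and Jiang \cite{DJ}. In their terminology, \emph{introduction rules} are
those that decrease a well-founded order when read upwards, and a finitely
branching set of such rules is an \emph{automaton}. Every other rule has
some \emph{major} premises $s^1, \dots, s^k$, and a \emph{cut} is a proof
of the form
$$\ru{\ru{\cdots}{s^1}\,\mbox{\small intro}\quad\cdots\quad
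      \ru{\cdots}{s^k}\,\mbox{\small intro}\qquad s^{k+1}~\cdots~s^n}
     {s}\,\mbox{\small non-intro}$$
If rules can be added to a system until all cuts can be eliminated, the
system is equivalent to an automaton, hence decidable. Dowek and Jiang
show that this method accounts both for the saturation of pushdown systems
and for the contraction-free sequent calculi of constructive logic. They
do not determine its scope.

We determine it for \emph{finite systems}, that is finite sets of
first-order rule schemata without side conditions. These include the
finitely axiomatized Hilbert systems of propositional logics and all Horn
programs. We ask for cut-elimination in a strong, syntactic sense. Call a
calculus \emph{reductive} if its introduction rules form an automaton and,
for each combination of rules that forms a cut, there is a single
derivation that replaces this cut by cuts on smaller propositions. We
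prove the following results.
\begin{itemize}
\item Provability of propositions, possibly with variables, is decidable
in a finite system if and only if this system has a finite reductive
conservative extension, in a larger language (Theorem \ref{main}).
\item For a finite system that proves only closed propositions, the
introduction rules of such an extension can be taken size-decreasing if
and only if provability is in alternating linear time (Theorem
\ref{size}).
\item In any finite system, decidable or not, a rule with at least one
premise is admissible if and only if it can be eliminated by finitely many
terminating local reductions, using finitely many auxiliary symbols and
rules that disappear from the final proof (Theorem \ref{general}).
\end{itemize}
In the first result, new symbols cannot be avoided, and reductions cannot
be restricted to the replacement of a cut by a single rule
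(Propositions \ref{symbols} and \ref{criterion}).

It is not hard to write a decision algorithm as an automaton. A proof can
then be made cut-free by discarding it and searching for another one. But
this does not give reductions. A reduction sees only a rule and the rules
just above it, cannot inspect the terms, and must be correct for all
instances. The only lemmas it may use are rules of the same finite system,
and each of these must be eliminated in turn. The problem is to find a
finite set of lemmas closed under this process, whatever the reason for
which the decision algorithm is correct.

The proof has two steps. We first make reductions run a machine that reads
the cut-free proofs of the premises of a rule, recovers by unification
what they say about the terms, and builds a proof of the conclusion. The
rules of this machine are unsound, and some of their cuts have no
reduction, but these cuts are never met in an actual run. We then show
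that cuts that are never met can always be given reductions. Each rule is
made to carry the history of the run, and such a cut is reduced by checking
this history again and again. This terminates because the history is
necessarily wrong. The calculi obtained settle a question of principle and
are not meant for practical proof search.

The closest earlier results represent a decidable set by terminating rules,
without providing reductions for the rules that originally defined it.
Bezem \cite{Bezem} shows that terminating logic programs compute all total
recursive functions, Givan and McAllester \cite{GM} that local rule sets
capture polynomial time, and Shapiro \cite{Shapiro} relates logic programs
to alternating machines. Basin and Ganzinger \cite{BG} go from saturation
to decidability and complexity bounds. Ciabattoni and Terui \cite{CT}
characterize the sequent calculi, in a restricted class, that have a
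reductive cut-elimination; we borrow this adjective from them. For
equational theories, completion is known to be incomplete without new
symbols \cite{Squier}, and completeness results are known for ground terms
\cite{BT} and for extended forms of rewriting \cite{Bauer,DMT}.

Reductive calculi are defined in Section \ref{secdef}. Section
\ref{secunreach} deals with the cuts that are never met and Section
\ref{secadm} builds the machine. Decidable systems are treated in Section
\ref{secdec} and undecidable ones in Section \ref{secundec}.

\section{Automata, Cuts, and Reductions}
\label{secdef}

\subsection{Systems and Automata}

A language has finitely many function and predicate symbols. A
\emph{proposition} is an atomic formula, possibly containing variables.
For instance, a Hilbert system uses one unary predicate, its connectives
are function symbols, and its propositional variables are variables. Lists
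are written with $\nil$ and $\cons$. The \emph{code} of a proposition
$G = P(\vec t)$ is the term $\hat G = \hat P(\vec t)$, where $\hat P$ is a
function symbol associated to $P$.

\begin{definition}[Rule, System, Proof]
A \emph{rule} consists of a name, a finite list of propositions, its
premises, and a proposition, its conclusion. An \emph{inference} is a
substitution instance of a rule. A \emph{system} is a finite set of rules.
A \emph{derivation} is a finite tree of inferences, in which some premises
may be left as \emph{hypotheses}, and a \emph{proof} is a derivation
without hypotheses. A rule is \emph{admissible} if each of its instances
with provable premises has a provable conclusion.
\end{definition}

A system is \emph{decidable} if its set of provable propositions is. A
\emph{conservative extension} of $\cal I$ is a system that contains
$\cal I$ and proves the same propositions of the language of $\cal I$.

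\begin{definition}[Automaton]
A system is an \emph{automaton} if every variable of a rule occurs in its
conclusion, and there is no infinite sequence $G_0, G_1, \dots$ in which
each $G_{k+1}$ is a premise of an inference concluding $G_k$. A rule is
\emph{size-decreasing} if each premise has fewer symbols than the
conclusion, and no more occurrences of any variable.
\end{definition}

This is the notion of automaton of \cite{DJ}, specialized to finite
systems. By K\"onig's lemma, the sequences starting from a proposition have
a maximal length, its \emph{height}. Height and provability are computable
by exhaustive search.

We often enlarge the language. The \emph{abstraction} of a proposition is
obtained by replacing, injectively, its maximal subterms headed by a new
symbol, and its remaining variables, by variables. A proposition is an
instance of its abstraction, and abstraction maps instances of an old rule
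to instances of this rule. So a proposition is provable with the old rules
if and only if its abstraction is. For the same reason, admissible rules
remain admissible and automata remain automata.

\subsection{Cuts and Reductions}

\begin{definition}[Calculus, Pattern, Reduct]
A \emph{calculus} is a system whose rules are divided into
\emph{introduction} and \emph{non-introduction} rules, each of the latter
having at least one premise tagged as \emph{major}, together with a choice
of reducts for some of its patterns.

A \emph{pattern} is the derivation obtained by placing an introduction
rule, with fresh variables, above each major premise of a non-introduction
rule, and applying the most general unifier, when there is one. Its
hypotheses are the premises of these introduction rules and the non-major
premises. A \emph{reduct} of a pattern is a derivation with the same
conclusion, whose hypotheses and variables are taken among those of the
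pattern. A hypothesis may be used several times.
\end{definition}

We write major premises between brackets. There are finitely many patterns.
A \emph{cut} is a proof that ends with an instance of a pattern, and it is
\emph{reduced} by replacing this instance with the corresponding instance
of the reduct. An inference $e$ \emph{meets} a pattern if it is the last
inference of an instance of this pattern. It then \emph{calls} the
non-introduction inferences of the corresponding instance of the reduct.

\begin{definition}[Reductive calculus]
A calculus is \emph{reductive} if its introduction rules form an automaton,
every pattern has a reduct, and propositions can be given ordinal
\emph{degrees} in such a way that
\begin{enumerate}
\item the premises of an introduction inference have a smaller degree than
its conclusion,
\item if $e$ calls $e'$, the major premises of $e'$ have a smaller degree
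than some major premise of $e$.
\end{enumerate}
\end{definition}

\begin{lemma}[Normalization]
\label{norm}
If every pattern has a reduct and there is no infinite sequence of calls,
then reduction is terminating and confluent, and normal proofs contain only
introduction rules. In particular, this holds in a reductive calculus, and
such a calculus is decidable.
\end{lemma}

\begin{proof}
View inferences as function symbols and proofs as terms. Order the
non-introduction inferences by the transitive closure of calls, and put the
introduction inferences below them. A reduction replaces a term by one
built from its proper subterms with symbols smaller than its head. So it
decreases the recursive path order, which is well-founded. The reductions
are left-linear and do not overlap, so they form an orthogonal, hence
confluent, rewrite system (see \cite{Terese} for both facts). Finally, as
noted in \cite{DJ}, a topmost non-introduction inference of a proof is the
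end of a cut. \qed
\end{proof}

\section{Unreachable Cuts}
\label{secunreach}

\begin{definition}[Safe inference]
A non-introduction inference is \emph{safe} if no infinite sequence of
calls starts from it, and every pattern met by an inference reachable from
it, in zero or more calls, has a reduct.
\end{definition}

\begin{example}
Consider two introduction rules and two non-introduction rules
$$\ru{}{L(x,s(x))}\qquad\ru{L(x,y)}{L(x,s(y))}\qquad
  \ru{[L(x,x)]}{F}\,r\qquad\ru{[L(x,y)]}{F}\,q$$
The rule $r$ is admissible for the introduction rules, but composing it
repeatedly with them produces infinitely many rules, with premises
$L(s^k(x),x)$. The rule $q$ subsumes them all, and is not admissible. The
patterns formed with the second introduction rule reduce to an instance of
$q$. The pattern formed by $q$ and the first has no reduct, but it is never
met when starting from $r$. So the instances of $r$ are safe.
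\end{example}

\begin{lemma}[Key lemma]
\label{key}
Let $r$ be a non-introduction rule of a calculus $\cal K$, all of whose
instances, in any larger language, are safe. There is a calculus
${\cal K}^+$ such that
\begin{enumerate}
\item its introduction rules are those of $\cal K$ and size-decreasing
rules that mention only new predicates,
\item the conclusion of $r$ has a derivation from its premises, with no
other variables than those of $r$,
\item every pattern has a reduct and there is no infinite sequence of
calls.
\end{enumerate}
If the introduction rules of $\cal K$ form an automaton, ${\cal K}^+$ can
be taken reductive, with computable finite degrees, the degree of a
proposition whose predicate is in $\cal K$ being its height.
\end{lemma}

\begin{proof}
\emph{Histories.} For each non-introduction rule $q$ of $\cal K$, with
variables $\vec y$, take a new function symbol $\hat q$ and write
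$\code{q\sigma}$ for $\hat q(\vec y\sigma)$. Add the introduction rules
$$\ru{}{H(\code{r}\cons\nil)}\,\mbox{start}\qquad\qquad
  \ru{H(\code{e}\cons l)}{H(\code{e'}\cons\code{e}\cons l)}\,\mbox{step}$$
with one step rule for each pattern, ending with $e$, and each
non-introduction inference $e'$ of its reduct. If $H(m)$ is provable with
these rules, then $m$ lists, latest first, a sequence of calls of $\cal K$
that starts from an instance of $r$.

\emph{Rules.} Drop the non-introduction rules of $\cal K$. For each such
rule $q$, add a rule $q^+$, which is $q$ with the extra non-major premise
$H(\code{q}\cons l)$. For each pattern $\kappa$ of $\cal K$, with
hypotheses $\Gamma$, last inference $e$, and conclusion $G$, add the rule
$$\ru{\Gamma\qquad H(\code{e}\cons l)\qquad [H(m)]}{G}\,\kappa^+$$
The variables $l$ and $m$ are fresh. We call $\code{e}\cons l$ the
\emph{history} and $m$ the \emph{cursor}, and say that an instance of
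$\kappa^+$ is \emph{full} if they are equal. The rules $r^+$ and start
give the derivation required in 2.

\emph{Reducts.} The patterns of $q^+$ correspond to the patterns $\kappa$
of $q$. Each reduces to the full instance of $\kappa^+$, the hypothesis
$H(\code{e}\cons l)$ being used twice. For the patterns of $\kappa^+$
there are three cases.
\begin{itemize}
\item If the cursor is introduced by a step rule, the reduct is $\kappa^+$
with the tail of the cursor as new cursor.
\item If it is introduced by the start rule and $\kappa$ has a reduct in
$\cal K$, we take this reduct. In it, we replace each non-introduction
inference $e'$, of a rule $q'$, by an inference of $q'^+$, whose extra
premise $H(\code{e'}\cons\code{e}\cons l)$ is obtained by a step rule.
\item If it is introduced by the start rule and $\kappa$ has no reduct in
$\cal K$, the reduct is the full instance of $\kappa^+$.
\end{itemize}

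\emph{Termination.} Assume there is an infinite sequence of calls in
${\cal K}^+$. An instance of $q^+$ calls only full instances, and the first
case above shortens the cursor. So the sequence contains infinitely many
full instances. Consider one of them, of a rule $\kappa^+$, with history
$\code{e}\cons l$. As the sequence goes on, its cursor is consumed by step
rules and then by the start rule, and these inferences form a proof of
$H(\code{e}\cons l)$. Thus $e$ is reachable in $\cal K$ from an instance
of $r$, and it is safe. As $e$ meets $\kappa$, this pattern has a reduct
and the second case applies. Hence the history of the next full instance
begins with $\code{e'}$, for some $e'$ called by $e$. We obtain an infinite
sequence of calls in $\cal K$ from a safe inference, a contradiction.

\emph{Degrees.} Assume that the introduction rules of $\cal K$ form an
automaton. Then so do those of ${\cal K}^+$. An instance of a pattern is
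determined by its last inference, so each inference calls finitely many
others. Give each non-introduction rule $p$ of ${\cal K}^+$, with variables
$\vec y$, one more major premise $D_p(\vec y)$, where $D_p$ is a new
predicate. Add an introduction rule without premises concluding
$D_p(\vec y)$, and use it wherever this premise is needed. This does not
change the calls.

The degree of a proposition not of the form $D_p(\vec t)$ is its height.
The degree of $D_p(\vec y\sigma)$ is defined by recursion on calls: it is
the least number greater than the degrees of the other major premises of
$p\sigma$ and of all the major premises of the inferences that $p\sigma$
calls. Both conditions on degrees hold. \qed
\end{proof}

Checking a computation again before each step is a classical way to make
a machine halt from every configuration \cite{Davis}. Here it also provides
the missing reducts.

\section{From Admissibility to Cut-Elimination}
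\label{secadm}

In this section, $\cal S$ is a system and $\cal P$ a set of predicates,
such that the rules of $\cal S$ whose conclusion has its predicate in
$\cal P$ mention only predicates of $\cal P$ and form an automaton. We
consider a rule $r$, admissible in $\cal S$, with variables
$x_1,\dots,x_p$, conclusion $B$, and premises $A_1,\dots,A_n$
($n \geq 1$) whose predicates are in $\cal P$. We build a calculus in which
the instances of $r$ are safe.

\subsection{Names and Facts}

As reductions cannot inspect terms, we refer to terms by names. Let
$\Sigma$ contain the function symbols of $\cal S$ and $r$, the symbols
$\hat P$, and at least one constant. \emph{Names} are given by
$$a ~=~ \iota_j ~|~ f(a_1,\dots,a_k) ~|~ \pi_{f,i}(a)$$
where $1 \leq j \leq p$, the symbol $f \in \Sigma$ has arity $k$, and
$1 \leq i \leq k$. Names of the first and third forms are called
\emph{unknowns}, so that a name is a $\Sigma$-term over unknowns. We write
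$\iota$ for the substitution mapping each $x_j$ to $\iota_j$.

Given an instance $r\sigma$, a name may have a \emph{value}. That of
$\iota_j$ is $x_j\sigma$. That of $f(\vec a)$ is $f$ applied to the values
of $\vec a$. That of $\pi_{f,i}(a)$ is the $i$-th argument of the value of
$a$, when the latter is headed by $f$.

A \emph{fact} has the form $a \doteq b$ or $\vdash a$. The \emph{initial}
facts are the $\iota_j \doteq \iota_j$ and the $\vdash \hat A_k\iota$. New
facts are obtained in two ways.

First, a fact $\vdash a$ can be \emph{read} with a rule of $\cal S$, with
premises $C_1,\dots,C_k$ and a conclusion $C$ whose predicate is in
$\cal P$. Each variable $y$ of this rule occurs in $\hat C$. Fix one
occurrence, and let $y\tau$ be the unknown obtained by applying to $a$ the
projections along the path to this occurrence. The reading produces the
facts
$$y\tau \doteq y\tau \qquad\qquad a \doteq \hat C\tau \qquad\qquad
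  \vdash \hat C_1\tau \quad\cdots\quad \vdash \hat C_k\tau$$
It is \emph{correct} if the value of $a$ is an instance of $\hat C$. In this
case, the two sides of each new equation have the same value, and the values
of the $\hat C_j\tau$ are the codes of the premises of the corresponding
inference.

Second, facts can be \emph{deduced} with the following schemata, whose
variables range over names
$$\ru{\xi\doteq\eta}{\eta\doteq\xi}\qquad
  \ru{\xi\doteq\eta\quad\eta\doteq\zeta}{\xi\doteq\zeta}\qquad
  \ru{\xi_1\doteq\eta_1~\cdots~\xi_k\doteq\eta_k}
     {f(\vec\xi)\doteq f(\vec\eta)}\qquad
  \ru{f(\vec\xi)\doteq f(\vec\eta)}{\xi_i\doteq\eta_i}$$
$$\ru{\vdash\xi\quad\xi\doteq\eta}{\vdash\eta}\qquad\qquad
  \ru{\vdash\hat C_1~\cdots~\vdash\hat C_k\quad
      y_1\doteq y_1~\cdots~y_m\doteq y_m}{\vdash\hat C}$$
Here $f$ ranges over $\Sigma$, and there is one schema of the last form for
each rule of $\cal S$, with variables $y_1,\dots,y_m$.

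\begin{lemma}
\label{facts}
Fix an instance $r\sigma$. Read correctly, once each, the initial facts
$\vdash a$ and the facts $\vdash a$ produced by previous readings. This
process cannot go on forever. If it ends with all these facts read, then
$\vdash\hat B\iota$ can be deduced from the facts obtained.
\end{lemma}

\begin{proof}
The values of the facts read are the codes of the nodes of partial proofs
of the $A_k\sigma$ in an automaton, so the process is finite.

Assume all have been read. Let $E$ be the set of equations obtained, the
unknowns being viewed as variables. The values solve $E$. So the
unification algorithm \cite{MM} transforms $E$ into a solved form, which
defines a unifier $\theta$. We have $b \doteq b$ for each unknown $b$ in
use, hence for each name built on these unknowns. Each step of the
algorithm (deleting, orienting or decomposing an equation, or substituting
one in the others) yields equations deducible from the previous ones with
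the first four schemata. Therefore $b \doteq b\theta$ is deducible for all
these names.

For each fact $\vdash a$ that was read, $a\theta$ is the code of a provable
proposition. This follows by induction from the leaves, as
$a\theta = \hat C\tau\theta$ and the facts $\vdash\hat C_j\tau$ have been
read too. In particular, the $A_k\iota\theta$ are provable. As $r$ is
admissible, $B\iota\theta$ has a proof, with terms over $\Sigma$. In this
proof, replace the variables other than our unknowns by a constant.
Following it with the last schema, we deduce $\vdash\hat B\iota\theta$,
and then $\vdash\hat B\iota$ from
$\hat B\iota\theta \doteq \hat B\iota$. \qed
\end{proof}

The use of unification to recover a most general proof from its skeleton is
standard, see for instance \cite{KP}.

\subsection{Representing Facts}

\begin{figure}[t]
\noindent\framebox{\parbox{0.97\textwidth}{\small
$$\ru{}{\Nat(0)}\qquad\ru{\Nat(c)}{\Nat(s(c))}\qquad\ru{}{\Eq(u,u)}\qquad
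  \ru{}{\Val(\langle x_1,\dots,x_p\rangle,\iota_j,x_j)}$$
$$\ru{\Val(z,e_1,y_1)~\cdots~\Val(z,e_k,y_k)}{\Val(z,f(\vec e),f(\vec y))}
  \qquad\quad
  \ru{\Val(z,e,f(\vec y))}{\Val(z,\pi_{f,i}(e,f(\vec y)),y_i)}$$
$$\ru{}{\All(z,\nil)}\qquad\quad
  \ru{\Val(z,e,v)\quad\Val(z,e',v)\quad\All(z,l)}
     {\All(z,\sy{eq}(e,e',v)\cons l)}$$
$$\ru{\Val(z,e,\hat P(\vec y))\quad P(\vec y)\quad\All(z,l)}
     {\All(z,\sy{pr}(e,\hat P(\vec y))\cons l)}$$
}}
\caption{The auxiliary introduction rules, for $f$ in $\Sigma$ and $P$ a
predicate of $\cal S$ \label{aux}}
\end{figure}

The introduction rules of our calculus are those of $\cal S$ and those of
Figure \ref{aux}. The latter are size-decreasing, thanks to a second
argument given to $\pi_{f,i}$. A \emph{label} of a name is a term obtained
from it by supplying such second arguments. The \emph{item}
$\sy{eq}(e,e',v)$ \emph{represents} the fact $a \doteq b$ if $e$ and $e'$
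are labels of $a$ and $b$, and $v$ is their common value. Similarly,
$\sy{pr}(e,v)$ represents $\vdash a$ if $e$ is a label of $a$ and $v$ is
its value.

That a name has only one value is expressed by the non-introduction rules
$$\ru{[\Val(z,e,u)]\quad[\Val(z,e',v)]}{\Eq(u,v)}\,\mbox{same}$$
$$\ru{[\Eq(u_1,v_1)]~\cdots~[\Eq(u_k,v_k)]}{\Eq(f(\vec u),f(\vec v))}
  \,\mbox{up}\qquad\quad
  \ru{[\Eq(f(\vec u),f(\vec v))]}{\Eq(u_i,v_i)}\,\mbox{down}$$
for $f$ of arity $k \geq 1$. The rules up and down have one pattern each.
Its conclusion has the form $\Eq(t,t)$, and it reduces to the introduction
rule of $\Eq$. A pattern of the rule same has a reduct only when both
premises are introduced by the same rule. For $\iota_j$ or a constant, the
conclusion is again $\Eq(t,t)$. For another symbol $f$, the reduct applies
same to each pair of arguments, and then up. For $\pi_{f,i}$, it applies
same to the two hypotheses, and then down. By induction on names, an
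instance of same is safe when $e$ and $e'$ are labels of the same name.

\subsection{The Machine}

Consider a counter machine equipped with three lists of facts. Besides the
usual instructions on counters, it has instructions to
\begin{itemize}
\item \emph{move} or \emph{copy} the first fact of a list to the front of
another,
\item \emph{read} the first fact of the third list, with a rule chosen by
the environment, replace it by the facts produced, and branch according to
this rule,
\item \emph{deduce} a fact with a given schema, replacing its premises, at
the front of the third list, by its conclusion,
\item \emph{exit}, when the first fact of the third list is
$\vdash\hat B\iota$.
\end{itemize}
We program it as follows. It starts with the initial facts in the first
list and performs the readings of Lemma \ref{facts}. It then enumerates
deductions until it finds one of $\vdash\hat B\iota$, carries it out, and
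exits. Facts are stored in the first two lists and copied to the third when
needed. All along, the machine keeps in its counters a description of the
three lists. This description contains names only, and no values, so the
program is an ordinary algorithm, which counters can execute \cite{Minsky}.
By Lemma \ref{facts}, every run whose readings are correct is finite.

Let $X = \langle x_1,\dots,x_p\rangle$. To each instruction of the program
we associate a non-introduction rule
$$\ru{\Nat(c_1)~\cdots~\Nat(c_N)\quad
      \All(X,l_1)\quad\All(X,l_2)\quad\All(X,l_3)}{B}$$
and a finite tree of intermediate non-introduction rules. We call all these
rules \emph{states}. Each has a single major premise. They are generated by
two operations.

To \emph{open} a premise of a state, we make it major. For each resulting
pattern, we create a state that has the hypotheses of the pattern as
premises and the same conclusion, and we take an inference of this state as
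reduct. Thus the opened premise is replaced by the premises of an
introduction rule, the unifier is applied throughout, and there is one
branch for each rule. When we say which rules are \emph{expected}, the
other patterns get no reduct.

To \emph{identify} $u$ and $v$, when we have premises $\Val(X,e,u)$ and
$\Val(X,e',v)$, we give the state an extra, major, premise $\Eq(u,v)$. The
reduct leading to this state derives it with the rule same. Opening it
unifies $u$ and $v$ throughout the state.

At the end of a branch, the reduct is instead an inference of the state of
the next instruction, whose premises are rebuilt from the hypotheses with
introduction rules. The instructions are translated as follows.
\begin{itemize}
\item \emph{Counters.} Open $\Nat(c)$, which tests $c$ for zero, and rebuild
it with the required value. Any other instruction that has nothing to open
also opens a counter, and rebuilds it unchanged.

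\item \emph{Move and copy.} Open the source list, expecting it to be
non-empty, and rebuild the two lists.

\item \emph{Read.} Open the third list, expecting an item $\sy{pr}$ with a
predicate $P$ in $\cal P$, and open the premise $P(\vec y)$. In the branch
of a rule with premises $C_1,\dots,C_k$ and conclusion $C$, we have the
premises $\Val(X,e,\hat C)$ and $C_1,\dots,C_k$. The projection rules
derive a proposition $\Val(X,e_y,y)$ for each variable $y$ of this rule.
From these, introduction rules build the items representing the facts
produced.

\item \emph{Deduce.} Open the third list once for each premise of the
schema, expecting items of the right kind. Open their $\Val$ premises along
the function symbols displayed in the schema, expecting these symbols. This
leaves a premise $\Val(X,e,u)$ for each occurrence of a variable of the
schema. Identify the terms $u$ attached to the occurrences of the same
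variable $\xi$, and call $\xi\rho$ the resulting term.

Now $t\rho$ and $t'\rho$ are the same term for each premise $t \doteq t'$ of
the schema, and $t\rho$ is the code of an available premise for each premise
$\vdash t$. So, for the first four schemata, $\rho$ makes the two sides of
the conclusion the same term. For the fifth, it makes the conclusion the
code of an available premise and, for the sixth, the code of a proposition
that follows from available premises by a rule of $\cal S$. In all cases,
introduction rules build the new item.

\item \emph{Exit.} Open the third list, expecting an item $\sy{pr}$ with
the predicate $P$ of $B$. We get the premises $\Val(X,e,\hat P(\vec y))$
and $P(\vec y)$. Derive $\Val(X,\hat B\iota,\hat B)$ with introduction
rules, and identify $\hat P(\vec y)$ with $\hat B$. The conclusion of the
last pattern is now one of its hypotheses, which we take as reduct.
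\end{itemize}
Finally, $r$ is a non-introduction rule, with all its premises major. The
reduct of each of its patterns rebuilds these premises, builds the items of
the initial facts, and ends with the state of the first instruction.

\begin{lemma}
\label{safe}
In this calculus, every instance of $r$, in any larger language, is safe.
\end{lemma}

\begin{proof}
Consider a sequence of calls from $r\sigma$. By induction on its length, as
long as it consists of states, it follows a run of the machine: at the
beginning of each instruction, the $c_i$ are the numerals of the counters
and the $l_i$ are lists of items that represent the three lists of facts.
The readings of this run are correct, because the pattern of a rule is met
only if the proposition opened is an instance of its conclusion. So the run
is finite.

The introduction rule that applies to a numeral, a list of items, or a
label is determined by the outer symbols of this term, and the program
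executes an instruction only on facts of the required form. So no
unexpected pattern is met. The only other inferences that are called by
states are instances of the rule same on two labels of the same name, and
these are safe. \qed
\end{proof}

\subsection{Admissible Rules of an Automaton}

\begin{theorem}[Cut-elimination]
\label{adm}
Let $\cal A$ be an automaton and $\cal R$ a finite set of rules, admissible
in $\cal A$, each having at least one premise. There is a reductive
calculus, with computable degrees below $\omega\cdot 2$, whose
non-introduction rules include $\cal R$, and whose introduction rules are
those of $\cal A$ and rules that mention only new predicates. It is a
conservative extension of $\cal A$. If the rules of $\cal A$ are
size-decreasing, so are all its introduction rules.
\end{theorem}

\begin{proof}
Let ${\cal A}'$ be a copy of $\cal A$ with a new predicate $P'$ for each
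predicate $P$. For each $r$ in $\cal R$, apply Lemma \ref{safe} to
${\cal A}'$, the set of all its predicates, and the copy $r'$ of $r$. Then
apply Lemma \ref{key}. Using disjoint auxiliary predicates for the different
rules, the union of these calculi is reductive, with finite degrees, and
each $r'$ is derivable in it.

Add the rules of $\cal A$ as introduction rules, and give the degree
$\omega + h$ to a proposition of $\cal A$ of height $h$. Add the
non-introduction rules
$$\ru{[P(\vec y)]}{P'(\vec y)}\,\mbox{in}\qquad\qquad
  \ru{[P'(\vec y)]}{P(\vec y)}\,\mbox{out}$$
A pattern of one of these reduces by applying in, respectively out, to the
hypotheses, and then the other copy of the introduction rule. The heights,
hence the degrees, of the major premises decrease.

Add the rules $r$ of $\cal R$, with all premises major. The reduct of a
pattern of $r$ applies in to the hypotheses, then the copies of the
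introduction rules, then the derivation of $r'$, and then out. Each major
premise of this reduct either has a finite degree, or is a hypothesis of
the pattern, whose height is less than that of a premise of $r$.

So the calculus is reductive. By Lemma \ref{norm}, a provable proposition
of $\cal A$ has a proof made of introduction rules, and this is a proof in
$\cal A$. \qed
\end{proof}

\section{From Decidability to Cut-Elimination}
\label{secdec}

\subsection{Completeness of the Method}

For closed propositions, the next lemma is essentially known \cite{Bezem}.
With variables, the difficulty is that a rule cannot test whether a term is
a variable, so the automaton has to guess.

\begin{lemma}
\label{auto}
For every decidable system $\cal I$, there is an automaton $\cal A$, in a
larger language, such that a proposition of this language whose predicate
belongs to $\cal I$ is provable in $\cal A$ if and only if it is provable
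in $\cal I$.
\end{lemma}

\begin{proof}
Take constants $*$, $\sy{y}$, $\sy{n}$, and a constant $\bar g$ for each
symbol $g$ of $\cal I$. A \emph{word} is a list of these constants. For each
predicate $P$ and function symbol $f$ of $\cal I$, take the rules
$$\ru{\sy{Parse}(x_1\cons\cdots\cons x_k\cons\nil,\ \bar P\cons\nil,\ \nil)}
     {P(\vec x)}\qquad
  \ru{\sy{Parse}(x_1\cons\cdots\cons x_k\cons t,\ \bar f\cons w,\ l)}
     {\sy{Parse}(f(\vec x)\cons t,\ w,\ l)}$$
$$\ru{\sy{Cmp}(t,\ {*}\cons w,\ x\cons l,\ l)}{\sy{Parse}(x\cons t,\ w,\ l)}
  \qquad\quad
  \ru{\sy{Parse}(t,w,l)}{\sy{Cmp}(t,w,l,\nil)}$$
$$\ru{\sy{Cmp}(t,\ \sy{y}\cons w,\ x\cons l,\ m)}
     {\sy{Cmp}(t,\ w,\ x\cons l,\ x\cons m)}\qquad\quad
  \ru{\sy{Cmp}(t,\ \sy{n}\cons w,\ l,\ m)}{\sy{Cmp}(t,\ w,\ l,\ x\cons m)}$$
Read upwards, they terminate: the rules concluding $\sy{Parse}$ decrease the
total size of the elements of the first argument, and those concluding
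$\sy{Cmp}$ keep this argument and consume the last one.

These rules write a goal $G$ in prefix notation. They may skip any subterm,
writing $*$ instead, and record for each previously skipped subterm either
that it is equal to this one ($\sy{y}$) or nothing ($\sy{n}$). When they
reach $\sy{Parse}(\nil,w,l)$, the word $w$ describes a proposition $G_w$ of
the language of $\cal I$: each $*$ is a variable, and two of them are the
same if they are linked by a chain of recorded equalities. The goal $G$ is
always an instance of $G_w$, and for some choice $G_w$ is its abstraction,
up to renaming. So $G$ is provable in $\cal I$ if and only if some such
$G_w$ is.

Let $M$ be a deterministic Turing machine that halts on all words and
accepts those that describe a provable proposition. Write its configurations
$q(l_1,l_2)$, with a state and two lists. Write its transitions as finitely
many pairs of terms $u \to v$, where $u$ displays the scanned letter, or the
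end of the tape, and contains the variables of $v$. Let
$I(w) = q_0(\nil,w)\cons\nil$. Add the following rules, the last two for each
transition
$$\ru{\sy{Run}(I(w),I(w))}{\sy{Parse}(\nil,w,l)}\qquad\quad
  \ru{}{\sy{Run}(q_{\rm acc}(x,x')\cons l,\ I(w))}$$
$$\ru{\sy{Run}(l,\ u\cons m)}{\sy{Run}(l,\ v\cons u\cons m)}\qquad\quad
  \ru{\sy{Run}(v\cons u\cons l,\ v\cons u\cons l)}{\sy{Run}(u\cons l,\ I(w))}$$
For a word $w$, the proposition $\sy{Run}(I(w),I(w))$ is provable if and
only if $M$ accepts $w$.

An infinite upward sequence would use rules of the last form infinitely
often. Between two such uses, the whole first argument is checked to be a
computation from some $q_0(\nil,w)$, and each use extends it. So there would
be an infinite computation from this term. If $w$ is a word, this is
impossible. Otherwise, the computation is that on the longest initial
segment of $w$ made of letters, until the head leaves this segment to the
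right, where no transition applies. So it is finite too. \qed
\end{proof}

\begin{theorem}[Completeness]
\label{main}
Provability of propositions, possibly with variables, is decidable in a
finite system if and only if this system has a finite reductive conservative
extension, in a possibly larger language.
\end{theorem}

\begin{proof}
The condition is sufficient by Lemma \ref{norm}. Conversely, let $\cal I$ be
decidable and $\cal A$ be given by Lemma \ref{auto}. The rules of $\cal I$
are admissible in $\cal A$. Add those without premises to $\cal A$, which
remains an automaton and proves the same propositions. Apply Theorem
\ref{adm} to the others. \qed
\end{proof}

For instance, every decidable and finitely axiomatized superintuitionistic
or normal modal propositional logic has a finite calculus, with auxiliary
symbols, in which proof search with the introduction rules always terminates
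and modus ponens is eliminated by local reductions. All its rules are closed
under substitution.

\subsection{The Size Order}

In all the examples of \cite{DJ} but one, introduction rules are defined
with respect to the size of propositions, and the complexity of the
resulting procedures is left open. For finite systems, this restriction
corresponds to a complexity class. Closed propositions are written in prefix
notation, so that their length is their size.

\begin{theorem}[Size-decreasing rules]
\label{size}
A finite system that proves only closed propositions has a finite reductive
conservative extension with size-decreasing introduction rules if and only
if its provable propositions are recognized by an alternating Turing machine
in linear time.
\end{theorem}

The degree that decreases in reductions is not required to be the size.

\begin{proof}
\emph{From rules to machines.} By Lemma \ref{norm}, it suffices to decide
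provability in a size-decreasing automaton. For a goal of size $n$, branches
have length at most $n$ and contain propositions of size at most $n$. The
machine does not write these propositions. At each round, it guesses a rule
and chooses universally either to continue with one of its premises, or to
check that the current proposition is an instance of its conclusion. It
records only the rule and the premise chosen, and rejects after $n$ rounds.

Assume that the previous rules did apply; otherwise an earlier check fails.
The symbol at a position of length $O(n)$ of the current proposition is
found as follows, keeping the position on a stack. Follow it in the premise
of the last recorded rule. If it ends on a symbol of this premise, or does
not exist, we have the answer. If it reaches a variable, replace the part
followed by the position of an occurrence of this variable in the conclusion,
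and continue with the previous rule. Each rule takes constant time. In the
end, we have a position in the input, which is located in one scan, skipping
subterms with a unary counter. The total time is $O(n)$.

The check consists of a bounded number of such queries, and of equality
tests for the repeated variables of the conclusion. Two subterms are compared
by choosing universally a relative position of length at most $n$ and making
two queries. So the machine runs in linear time.

\emph{From machines to rules.} Replacing tapes by stacks, we can assume that
the machine has $K$ stacks, pushes or pops at most one letter on each at
each step, starts with the reversed input on the first, and halts within
$cn$ steps on all branches, for some integer $c \geq 1$. Let $b = 2K+8$ and
$d = 2cb$. We represent a stack as a sequence of \emph{blocks}, unary symbols
that stand for non-empty words of length at most $d$. We also use a unary
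\emph{fuel} symbol. In all the rules below, each variable occurs once in the
conclusion and at most once in each premise, so we only have to count
symbols.

The provable propositions of size less than $2b$ are taken as rules without
premises. For the others, a first group of rules consumes the goal in prefix
order, matching only symbols of the original language. Each consumes $b$
symbols, except the last, which consumes all the remaining ones, between $b$
and $2b-1$. Each pushes them as one block and adds $K+1$ fuel symbols. The
subterms not yet consumed are kept in a chain of \emph{cells}
$\sy{cell}_j(t_1,\dots,t_j,\mathit{rest})$, where $j \geq 1$ is at most $b$
times the maximal arity. A rule uses one new cell for the pending arguments
of the symbols it consumes, and one for what is left of the last cell it
opens. The first rule sets up this representation and the last one the
initial configuration of the machine. Each of these finitely many rules
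removes at least $b$ symbols and adds at most $2K+7$, so it is
size-decreasing. At least $n/2b$ of them are applied.

A second group of rules simulates $d$ steps at a time. The conclusion
displays the state, $K+1$ fuel symbols and, for each stack, the fewest top
blocks that hold $d$ letters, or the whole stack if it is shorter.
Acceptance from this configuration is a positive Boolean combination of
acceptance from configurations $d$ steps later, halted branches counting as
true or false. We put it in disjunctive normal form and take one rule for
each disjunct. In each premise, the $K+1$ fuel symbols are removed, and each
stack needs at most one more block than in the conclusion. So these rules
are size-decreasing. The fuel suffices for $dn/2b = cn$ steps.

Among the propositions with an original predicate, this automaton proves
exactly the closed propositions accepted by the machine. So does the given
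system, even in the larger language, since the abstraction of a provable
proposition is provable, hence closed. We conclude with Theorem \ref{adm}, as
in the proof of Theorem \ref{main}. \qed
\end{proof}

\subsection{Two Restrictions that Lose Completeness}

The saturation of pushdown systems in \cite{DJ} adds no symbol and reduces
each cut to a single inference. Neither feature can be kept in Theorem
\ref{main}.

\begin{proposition}
\label{symbols}
There is a decidable system such that no automaton in the same language
proves the same closed propositions.
\end{proposition}

\begin{proof}
Consider the system
$$\ru{}{T(0,0,0)}\qquad\ru{T(x,s(y),z)}{T(s(x),y,s(z))}\qquad
  \ru{T(x,0,z)}{T(x,s(z),0)}\qquad\ru{T(x,0,z)}{Q(x)}$$
It proves only closed propositions: $T(x,y,z)$ when
$x = \binom{y+z}{2}+z$, and $Q(x)$ when $x$ is a triangular number. In an
equivalent automaton, one rule, with a conclusion $Q(s^j(x))$, ends proofs
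for infinitely many values of $x$. The arguments of its premises are
numerals or terms $s^i(x)$.

A premise with predicate $T$ that contains $x$ holds for finitely many values
only, as the first argument of $T$ grows quadratically with the sum of the
other two. A premise $Q(s^i(x))$ with $i \neq j$ holds together with the
conclusion for finitely many values only, and $i = j$ is excluded by
termination. So all the premises are closed and provable. Then the automaton
proves $Q(n)$ for all $n \geq j$, a contradiction. \qed
\end{proof}

\begin{proposition}
\label{criterion}
Let $\cal C$ be a recursively enumerable class of calculi, each of which
proves the same propositions as its introduction rules. There is a decidable
system that has no conservative extension in $\cal C$ whose introduction
rules form an automaton.
\end{proposition}

\begin{proof}
For a deterministic Turing machine $M$, started on the empty tape, let
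${\cal I}_M$ be the system that proves $R(n,c)$ when $c$ is its configuration
after $n$ steps, with one rule for the start and one for each transition, and
that derives $\sy{Halt}$ from $R(n,q_{\rm halt}(x,y))$. Each ${\cal I}_M$ is
decidable, as $R$ is decidable and $\sy{Halt}$ is a single proposition.

Assume that each has an extension as in the statement. Then $M$ does not halt
if and only if, for some calculus of $\cal C$ containing ${\cal I}_M$, the
exhaustive search for a proof of $\sy{Halt}$ with the introduction rules is
finite and fails. So non-halting would be recursively enumerable. \qed
\end{proof}

This applies to the calculi in which every pattern reduces to a single
inference, using each hypothesis at most once, as in the saturated systems of
\cite{DJ2}: this condition is decidable, and it makes proofs shrink. It also
applies to the calculi whose cut-elimination is provable in a given sound,
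recursively axiomatized theory. So no effectively checkable termination
criterion covers all the reductions needed in Theorem \ref{main}.

\section{Undecidable Systems}
\label{secundec}

An undecidable system has no reductive conservative extension. Its admissible
rules can nevertheless be eliminated by local reductions, if we let all its
rules play the part of introduction rules. In particular, when the cut rule
is admissible in a sequent calculus presented as a finite system, for
whatever reason, it has a step by step elimination procedure with finitely
many auxiliary rules.

\begin{theorem}[Admissibility]
\label{general}
Let $\cal B$ be a finite system and $r$ a rule in its language with at least
one premise. The rule $r$ is admissible in $\cal B$ if and only if it is a
non-introduction rule of a finite calculus in which
\begin{enumerate}
\item the introduction rules are those of $\cal B$ and rules whose
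conclusions have new predicates,
\item every pattern has a reduct,
\item reduction is terminating and confluent.
\end{enumerate}
\end{theorem}

\begin{proof}
In such a calculus, a normal proof of a proposition of $\cal B$ is a proof in
$\cal B$, so $r$ is admissible.

Conversely, let $r$ be admissible, with premises $A_1,\dots,A_n$ and
conclusion $B$. We first turn the proofs of the premises into a term. For each
rule $i$ of $\cal B$, with variables $\vec y$, premises $C_1,\dots,C_k$ and
conclusion $C$, take a new function symbol $\hat\imath$. Let $\cal S$ be
$\cal B$ together with the rules
$$\ru{}{\sy{Tr}(g,\nil,g)}\qquad\quad
  \ru{\sy{Tr}(g,\ h,\ \hat C\cons l)}
     {\sy{Tr}(g,\ \hat\imath(\vec y)\cons h,\
              \hat C_1\cons\cdots\cons\hat C_k\cons l)}$$
These new rules form an automaton, as the second argument decreases. By
induction on proofs, if $\sy{Tr}(g,h,l)$ is provable and $l$ is a list of
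codes of propositions provable in $\cal B$, then so is $g$. Let
$g_0 = \hat A_1\cons\cdots\cons\hat A_n\cons\nil$. The rule $r^*$ with premise
$\sy{Tr}(g_0,h,\nil)$ and conclusion $B$ is thus admissible in $\cal S$.
Lemma \ref{safe}, with ${\cal P} = \{\sy{Tr}\}$, and Lemma \ref{key} give a
calculus ${\cal K}^+$ in which $r^*$ is derivable, every pattern has a reduct,
and there is no infinite sequence of calls.

Add to it the rule $r$, with any non-empty set of major premises. For each
predicate $P$ of $\cal B$, add also the introduction rules
$$\ru{}{\sy{Goals}(\nil)}\qquad\quad
  \ru{P(\vec y)\quad\sy{Goals}(l)}{\sy{Goals}(\hat P(\vec y)\cons l)}$$
and the non-introduction rules
$$\ru{\sy{Tr}(g_0,h,l)\quad[\sy{Goals}(l)]}{B}\,t\qquad\quad
  \ru{\sy{Tr}(g_0,h,\hat P(\vec y)\cons l)\quad[P(\vec y)]\quad\sy{Goals}(l)}
     {B}\,t_P$$
A pattern of $r$ reduces to $t$, with $h = \nil$ and $l = g_0$. A pattern of
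$t$ reduces to the derivation of $r^*$ if the list is empty, and to some $t_P$
otherwise. The pattern formed by $t_P$ and a rule $i$ reduces to $t$, by
applying the $\sy{Tr}$ rule of $i$ and pushing the premises of $i$ on the list
of goals.

Consider an inference of $r$, $t$, or $t_P$ whose premises have normal proofs.
These reductions keep the proofs of the premises normal, and each reduction of
$t_P$ removes an inference of $\cal B$. So they lead to a proof in
${\cal K}^+$, on which reduction terminates by Lemma \ref{norm}. Hence every
proof has an innermost reduction to a normal form. The reductions form an
orthogonal rewrite system. Such a system is confluent, and a term that has an
innermost reduction to a normal form has no infinite reduction
\cite{ODonnell,Terese}. \qed
\end{proof}

\end{document}
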